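\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Ft}{\widetilde{\mathcal F}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Dc}{\mathcal D}
\newcommand{\bi}{{\bm i}}
\newcommand{\bj}{{\bm j}}
\newcommand{\be}{\bm e}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Direct Sums and Parallel Evaluation in ReLU Neural Networks}
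\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a neural network must be to evaluate functions at $m$ independent
inputs at once. A fully connected ReLU network of width $O(N)$ and depth $O(L)$ can
store $N^2L$ real numbers. We show that if these numbers form $m\le N/2$ tables that
are read simultaneously, the capacity has exact order $N^2L^2/(m+L)$. The obstruction
is a direct sum theorem. Summing $m$ generic tables of length $n$ requires order
$m\sqrt n$ neurons, for every feedforward architecture and every piecewise smooth
activation, whereas parameter counting gives only $\sqrt{mn}$. For ReLU networks, the
capacity bound persists at finite accuracy, where it improves on the entropy bound.
Conversely, up to $\min\{L,N^{1/9}\}$ inputs can share one table without loss of
capacity. An $s$-H\"older function on $[0,1]^D$ can therefore be evaluated at that
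many points with uniform error $O((N^2L^2\log N)^{-s/D})$, the optimal rate for a
single point.
\end{abstract}

\section{Introduction}

Sharp approximation results for ReLU networks rest on their ability to store tables.
Order $\sqrt n$ neurons suffice to fit $n$ real values (Yun et al., 2019), and width
$O(N)$ and depth $O(L)$ suffice for any linear spline with $N^2L$ knots (Daubechies
et al., 2022; He, 2023). Yarotsky (2018), Lu et al.\ (2021), and Shen et al.\ (2022)
obtained fast rates for H\"older functions by decoding stored numbers digit by digit.
Nagler (2026) completed this program by attaining
\[
  \epsilon_{N,L}=(N^2L^2\log N)^{-s/D}
\]
on the H\"older ball $\Hc_1^s([0,1]^D)$, for all $s,D,N,L$ and with bounded
parameters.

These results are optimal because they match counting bounds. Exact fitting of $n$
real numbers takes $n$ parameters (see, e.g., Sontag, 1992). At accuracy $\epsilon$,
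the benchmark is the entropy of the class $\F$ of networks with parameters in $[-1,1]$
(Ou and B\"olcskei, 2024),
\begin{equation}\label{eq:entropy}
  \log\mathcal N(\epsilon,\F,\|\cdot\|_\infty)
  \lesssim N^2L^2\log N+N^2L\log(1/\epsilon).
\end{equation}

Counting takes no account of how many stored values are needed at the same time. Yet
Nagler's construction evaluates one network at $2D+1$ shifted points, and his proposed
extension to compositional functions uses one network per component. Such modules are
placed side by side. With $m$ modules, the weight matrices are block diagonal and only
a fraction $1/m$ of their entries is used. For $m\le\sqrt N$, the resulting H\"older
rate is $(N^2L^2\log N/m^2)^{-s/D}$. Can the remaining weights be put to use, or does
simultaneous access have a cost of its own?

Circuit complexity suggests that the answer is not obvious. Uhlig (1974) showed that a
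Boolean function of $k$ bits can be evaluated at $2^{o(k/\log k)}$ arguments at
asymptotically the worst-case cost of one evaluation. Batch codes (Ishai et al., 2004)
give similar savings for databases. For networks, Cheridito et al.\ (2022) save
parameters by staggering modules in depth, and Schoots et al.\ (2025) convert
piecewise-linear Kolmogorov--Arnold networks, whose units are sums of univariate
splines, into ReLU networks. Memorization bounds such as those of Yang and Yang (2026)
concern one query at a time. We know of no previous result that determines the cost of
simultaneous access for networks. Table~\ref{tab:nodes} shows the gaps left by the
standard arguments.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Task & Parameter counting & Side by side & Present work\\
\hline
One table, one input & $\sqrt n$ & $\sqrt n$ & (known)\\
One table, $m\le n^{1/19}$ inputs & $\sqrt n$ & $m\sqrt n$ & $\sqrt{mn}$\\
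$m$ tables, $m$ inputs & $\sqrt{mn}$ & $m\sqrt n$ & $m\sqrt n$\\
$m$ networks of width $N$ and depth $L$ & $N\sqrt{mL}$ & $mNL$ & $mNL$\\
\hline
\end{tabular}
\caption{Worst-case number of neurons for exact evaluation, with arbitrary connections
and up to constant factors. Tables have $n$ real entries. The three columns give a
lower bound, an upper bound, and the exact order.}
\label{tab:nodes}
\end{table}

\medskip\noindent\textit{Main results.}
Networks of width $O(N)$ and depth $O(L)$ can sum $m\le N/2$ arbitrary tables of length
$n$, each read at its own input, exactly when
\[
  mn\lesssim\frac{N^2L^2}{m+L}.
\]
Parameter counting is therefore sharp up to $m\asymp L$ and fails beyond that point.
The reason is a direct sum theorem for the number of neurons, which holds for all
architectures and all piecewise smooth activations. For ReLU networks at finite
accuracy, we show that $N^2L^2/(m+L)$ takes the place of $N^2L$ in the second term of
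\eqref{eq:entropy}.

Below the threshold, we construct a network in which $m\le\min\{L,N^{1/9}\}$ inputs
read arbitrary entries of a common table of length $N^2L$. It evaluates a H\"older
function at $m$ points with error $O(\epsilon_{N,L})$, which removes the factor $m^2$
above.

\medskip\noindent\textit{Outline.}
After the definitions in Section~\ref{sec:setup}, we state the results in
Section~\ref{sec:main}. Section~\ref{sec:ideas} explains the arguments and their
origins, and Section~\ref{sec:disc} lists what remains open. The appendices contain
the proofs.

\section{Setup and Notation}\label{sec:setup}

Write $[n]=\{0,\dots,n-1\}$ and $\sigma(t)=\max\{t,0\}$. We abbreviate continuous
piecewise-linear by CPwL. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ are
absolute, except that they may depend on $s$ and $D$ in statements about H\"older
functions.

\begin{definition}[Networks]
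An \emph{architecture} is a finite directed acyclic graph with input, hidden, and
output nodes, the outputs being sinks. Each non-input node $u$ forms
$s_u=b_u+\sum_{v\to u}w_{uv}o_v$, where $o_v$ is the value of node $v$. Its value is
$\varrho(s_u)$ if it is hidden and $s_u$ if it is an output. We write $U$ for the
number of all nodes (neurons), $\theta\in\R^P$ for the weights and biases, and
$\phi_\theta$ for the computed function. The activation $\varrho$ is \emph{piecewise
smooth} if its graph is covered by the graphs of countably many functions in
$C^\infty(\R)$.
\end{definition}

Examples are the ReLU and its powers, sigmoids, the sine, and the floor function. As in
Nagler (2026), $\F_{d,d'}(N,L,B)$ denotes the fully connected ReLU networks from $\R^d$
to $\R^{d'}$ with $L$ hidden layers of width at most $N$ and parameters bounded by $B$.
We write $\Ft_{d,d'}(N,L,B)$ if width and depth are only required to be $O(N)$ and
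$O(L)$. Throughout, $N\ge2$. For $d,d'\le N$, the architecture of $\F_{d,d'}(N,L,B)$
satisfies
\begin{equation}\label{eq:UP}
  U\le3NL,\qquad P\le4N^2L.
\end{equation}

\begin{definition}[Sums of tables]
We regard $z\in\R^{m\times n}$ as $m$ tables of length $n$ and set
\[
  T_z(\bi)=\sum_{a=1}^m z_{a,i_a}=\langle z,\be_\bi\rangle,\qquad \bi\in[n]^m.
\]
Here $\be_\bi\in\R^{m\times n}$ has ones at the positions $(a,i_a)$ and zeros
elsewhere. We identify $\R^{m\times n}$ with the Euclidean space $\R^{mn}$.
\end{definition}

\begin{definition}[Parallel H\"older maps]
The ball $\Hc_1^s([0,1]^D)$ consists of the functions whose partial derivatives up to
order $k=\lceil s\rceil-1$ are bounded by one, and whose derivatives of order $k$ are
$(s-k)$-H\"older with constant one in the maximum norm. For $1\le r\le m$, let
$\Hc_{m,r}$ be the set of maps
\[
  (\bx_1,\dots,\bx_m)\mapsto\bigl(f_1(\bx_1),\dots,f_m(\bx_m)\bigr)
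\]
with $f_a\in\Hc_1^s([0,1]^D)$ and at most $r$ distinct functions among $f_1,\dots,f_m$.
The norm $\|\cdot\|_\infty$ is the supremum over $[0,1]^{mD}$ and all output
coordinates.
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Direct Sums}

Our first result says that unrelated tables cannot share neurons, beyond a constant
factor.

\begin{theorem}[Direct sum]\label{thm:sum}
Fix a piecewise smooth activation, an architecture with one output, and input points
$\bx_\bi$, $\bi\in[n]^m$. Suppose that the set
\[
  \bigl\{z\in\R^{m\times n}:\text{ some $\theta$ satisfies }
  \phi_\theta(\bx_\bi)=T_z(\bi)\text{ for all }\bi\bigr\}
\]
is not a Lebesgue null set. Then
\[
  P>m(n-1)\qquad\text{and}\qquad U\ge m\Bigl(\frac{\sqrt n}{e}-1\Bigr).
\]
\end{theorem}

The first inequality is the usual parameter count, and the second is the new part. For
$\bx_\bi=\bi$ we have $U\ge m$, and hence $U\ge m\sqrt n/(2e)$. There are only
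countably many architectures, so for almost every $z$ the bound holds even if the
architecture is adapted to $z$. It also applies to networks that return the $m$ values
separately, since their outputs can be merged.

\begin{corollary}[Width--depth law]\label{cor:law}
There is a constant $A$ such that, for all $m,L\ge1$, $N\ge2m$, and $B\in[1,\infty]$,
the largest $n$ for which $\F_{m,1}(AN,AL,B)$ fits $T_z$ on $[n]^m$ for every
$z\in[0,1]^{m\times n}$ satisfies
\[
  n\asymp\frac{N^2L^2}{m(m+L)}.
\]
\end{corollary}

The fitting networks are sums of linear splines, so the same law governs the exact
representation of additive splines with knots in $[n]$. A Kolmogorov--Arnold unit
represents such a function with $mn$ parameters. A fully connected ReLU network of
depth $L$ needs order $mn(1+m/L)$, zero weights included.

The theorem also shows that placing whole networks side by side is optimal in the worst
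case.

\begin{corollary}[Parallelization]\label{cor:par}
Fix a piecewise smooth activation. For all $m,N,L$, there are
$\phi_1,\dots,\phi_m\in\Ft_{1,1}(N,L,1)$ such that every network with this activation
that computes $\sum_a\phi_a(x_a)$ on $[0,1]^m$ has at least $mNL$ nodes.
\end{corollary}

The case $m=1$ is already informative. With skip connections, order $N\sqrt L$ neurons
carry as many parameters as $\F_{1,1}(N,L,1)$. Nevertheless, they cannot reproduce this
class when $N$ and $L$ are large.

\subsection{Finite Accuracy}

For ReLU networks, the obstruction does not depend on exact fitting or on bounded
parameters.

\begin{theorem}[Finite accuracy]\label{thm:eps}
There is a constant $C$ with the following property. Let $N\ge2m$, $\Lambda=nNL$, and
$0<\epsilon\le\Lambda^{-C}$. Suppose that for every $z\in[0,1]^{m\times n}$ some
$\phi\in\F_{m,1}(N,L,\infty)$ satisfies $\max_\bi|\phi(\bi)-T_z(\bi)|\le\epsilon$. Then
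\[
  mn\log(1/\epsilon)\lesssim N^2L^2\log\Lambda+\frac{N^2L^2}{m+L}\log(1/\epsilon).
\]
\end{theorem}

For $n\ge2$, the left side is the order of the entropy of the targets. The theorem
improves on \eqref{eq:entropy} whenever $m\gg L$ and
$\log(1/\epsilon)\gg L\log\Lambda$. In this regime, fully connected ReLU networks are
not entropy-optimal approximators. The law of Corollary~\ref{cor:law} holds as soon as
$\epsilon\le\Lambda^{-\max\{C,m+L\}}$, that is, with $O((m+L)\log\Lambda)$ digits of
accuracy.

\subsection{Shared Tables and H\"older Functions}

Separate tables can be stored in separate layers when $m\le L$. A common table is
harder, because all inputs may address the same part of it. The full capacity can still
be retained.

\begin{theorem}[Shared table]\label{thm:table}
Let $m\le\min\{L,N^{1/9}\}$, $n\le N^2L$, and $z\in[-1,1]^n$. There is
$\phi\in\Ft_{m,m}(N,L,1)$ such that, for all $\bx\in\R^m$ and all $a$,
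\[
  x_a\in[n]\quad\Longrightarrow\quad\phi_a(\bx)=z_{x_a}.
\]
\end{theorem}

Output $a$ is correct even if the other inputs are not integers, which is needed for
uniform approximation. The condition $m\le L$ is necessary up to a constant. Indeed, a
common table contains $m$ separate tables of length $\lfloor n/m\rfloor$, so
Corollary~\ref{cor:law} forces $n\lesssim N^2L^2/(m+L)$. By the same reduction,
Theorem~\ref{thm:sum} gives $U\gtrsim\sqrt{mn}$ for $m\le n$. Taking $L=m$ and
$N\asymp\sqrt{n/m}$ attains this bound for $m\le n^{1/19}$. Thus $m$ evaluations cost a
constant factor in parameters and a factor $\sqrt m$ in neurons.

\begin{theorem}[Parallel approximation]\label{thm:holder}
For $s>0$ and $D\ge1$ there is a constant $A$ such that, for all
$1\le r\le m\le\min\{L,N^{1/9}\}$,
\[
  \sup_{\bm f\in\Hc_{m,r}}\ \inf_{\phi\in\F_{mD,m}(AN,AL,1)}\|\bm f-\phi\|_\infty
  \asymp\Bigl(\frac{N^2L^2\log N}{r}\Bigr)^{-s/D}.
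\]
\end{theorem}

The case $m=1$ is the rate of Nagler (2026). In the stated range, the error depends on
the number of distinct functions and not on the number of evaluations.

\section{Construction and Proof Ideas}\label{sec:ideas}

\subsection{From Parameters to Neurons}

Fix an architecture with one output and points $\bx_\bi$. A \emph{branch} is obtained by
replacing the activation with a smooth function, chosen separately for each hidden node
and each $\bi$. The outputs then become smooth functions $\Phi_\bi(\theta)$. If the
network fits many tables, it must also follow their infinitesimal changes.

\begin{proposition}[Linearization]\label{prop:lin}
Under the assumptions of Theorem~\ref{thm:sum}, there are a branch, a point $\theta$,
and a matrix $H\in\R^{P\times mn}$ such that
$H^\top\nabla\Phi_\bi(\theta)=\be_\bi$ for all $\bi\in[n]^m$.
\end{proposition}

Comparing ranks in this identity gives the parameter count. But the gradients have more
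structure. By backpropagation, $\nabla\Phi_\bi$ consists of entries of the outer product
of a backward and a forward vector, each of length at most $U$. Linear spans do not
detect this structure, whereas products do.

For a family of vectors $\by=(\by_\bi)_{\bi\in[n]^m}$, regard each coordinate as a
function of $\bi$. Let $\Dc_k(\by)$ be the dimension of the span of all products of $k$
coordinates, with repetitions allowed. Applying a fixed linear map to all $\by_\bi$
cannot increase $\Dc_k$.

\begin{proposition}[Products of derivatives]\label{prop:prod}
Let $\by_\bi=H^\top\nabla\Phi_\bi(\theta)$ for some branch, point $\theta$, and matrix
$H$. Then, for all $k\ge1$,
\[
  \Dc_k(\by)\le\min\left\{\binom{P+k-1}{k},\ \binom{U+k-1}{k}^2\right\}.
\]
\end{proposition}

When $P\asymp U^2$, the second bound is smaller by a factor of roughly $k!$. On the
other hand, $\Dc_m(\be)=n^m$, because the indicator of any point of $[n]^m$ is a product
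of $m$ coordinates of $\be_\bi$. This gives Theorem~\ref{thm:sum}.

Counting products is a technique from algebraic complexity, due to Shoup and Smolensky
(1997) and used by Raz (2010) to construct elusive functions. Our contribution is to
apply it to the gradient of a network, which is bilinear in the forward and backward
vectors whatever the depth and activation.

\subsection{From Exact to Approximate Fitting}

The dimension count is stable. A family with few independent products stays away from
$\be$, even after a constant fraction of all directions is discarded.

\begin{proposition}[Stability]\label{prop:stable}
Let $n\ge128$, $k=\lceil m/2\rceil$, and let $\by_\bi\in\R^{m\times n}$ satisfy
$\Dc_k(\by)<(n/16)^k$. For every subspace $V$ of dimension at most $mn/128$, at least a
quarter of all $\bi\in[n]^m$ satisfy $\dist(\by_\bi-\be_\bi,V)\ge1/4$.
\end{proposition}

Suppose that the network is too small, and let its parameters vary with $z$. By the
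proposition, the residuals $\Phi_\bi(\theta)-T_z(\bi)$ change at a definite speed in
order $mn$ independent directions. They can remain of size $\epsilon$ only by
oscillating. If $\theta$ is chosen by penalized least squares, B\'ezout's inequality
limits these oscillations, and Theorem~\ref{thm:eps} follows from a volume comparison.
This step is in the spirit of the quantitative Sard theorem of Yomdin (1983).

\subsection{Sharing a Table}\label{sec:share}

A single lookup applies a weight matrix to a unit vector and keeps one coordinate of the
result. Several lookups in the same matrix interfere, since each coordinate receives a
sum of entries. We remove the interference by coding across layers.

Consider $mN^2$ numbers $z_{j,\tau}$, $j\in[N]$, $\tau\in[mN]$, and put
$c(\tau)=\lfloor\tau/m\rfloor$. Entrywise interpolation gives an $N\times N$ matrix
polynomial $W(t)$ of degree less than $m$ with
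\begin{equation}\label{eq:W}
  W_{j,c(\tau)}(\tau)=z_{j,\tau}\qquad\text{for all }j,\tau.
\end{equation}
Given addresses $(j_a,\tau_a)$, let $v(t)\in\R^N$ be a polynomial of degree less than
$m$ whose value at $\tau_a$ is the unit vector $e_{c(\tau_a)}$. Then $y(t)=W(t)v(t)$
satisfies
\begin{equation}\label{eq:y}
  \deg y<2m,\qquad y_{j_a}(\tau_a)=z_{j_a,\tau_a}.
\end{equation}
All $m$ values are thus determined by the products $W(\ell)v(\ell)$, $\ell\in[2m]$. The
matrices $W(\ell)$ do not depend on the addresses and serve as the weights of $2m$
layers. This is the coding principle of private retrieval from coded databases
(Freij-Hollanti et al., 2017) and of Lagrange coded computing (Yu et al., 2019).

Three obstacles arise in a ReLU implementation.
\begin{enumerate}
\item Routing $m$ values to or from $N$ positions naively takes width $mN$. We instead
describe sparse vectors by polynomial coefficients or by moments, as in syndrome
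decoding.
\item Interpolation requires exact multiplication and division by integers that depend
on the input. Each such operation is a small lookup of width $O(\sqrt{mN})$.
\item One non-integer address could corrupt all answers. We adapt the diagonal shifts
and median smoothing of Nagler (2026), repeating only the inexpensive parts of the
network.
\end{enumerate}

\subsection{Completing the H\"older Bound}

Nagler's approximant depends on the target only through a bounded number of tables of
length $O(N^2L)$. Its other modules work equally well at width $\sqrt N$, because
$\log\sqrt N\asymp\log N$. We give each input its own copy of these modules and share
the tables by Theorem~\ref{thm:table}.

\section{Discussion}\label{sec:disc}

Parameters and neurons are separate resources. The parameters limit how many real numbers
a network stores. The neurons limit how many it stores while serving $m$ queries, namely
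$O(U^2/m)$. In a fully connected network the two limits cross at $m\asymp L$, so depth
determines how many simultaneous queries are free.

Our bounds leave two cases undecided. First, Theorem~\ref{thm:eps} improves on entropy
only when each entry requires more than order $L\log\Lambda$ digits. H\"older
approximation does not operate at this precision, so we have not shown that the
condition $m\le L$ is necessary in Theorem~\ref{thm:holder}. Second, for a common table
and $m\gg L$, we do not know whether the capacity $N^2L^2/(m+L)$ is attained. The
exponent $1/9$ comes from the address arithmetic and has not been optimized.

\appendix

\section{Network Calculus}\label{app:calc}

We compose networks, place them in parallel, and carry values forward using
$t=\sigma(t)-\sigma(-t)$. An identity layer of this form is inserted between consecutive
modules, so that their weights are never multiplied together. We use the following
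results of Nagler (2026).

\begin{enumerate}
\item[(F1)] \emph{Interpolation} (Proposition~4.1). Consider at most $N^2L$ points with
abscissas in $[0,(NL)^\kappa]$ that are $(NL)^{-\kappa}$-separated, and with ordinates
bounded by $(NL)^\kappa$. Their CPwL interpolant, extended by constants, lies in
$\F_{1,1}(4N,(\lceil5\kappa\rceil+18)L,N)$.

\item[(F2)] \emph{Medians} (Lemma~A.5). The median of $2k+1$ numbers is computed with
width $O(k^2)$, depth $O(\log(2k))$, and parameters bounded by $k+1$.

\item[(F3)] \emph{Monomials} (Proposition~4.6). A monomial of degree at most $k$ on
$[0,1]^d$ is approximated within $3kN^{-L}$ by a network in $\F_{d,1}((d+6)N,4kL,4N)$.

\item[(F4)] \emph{Flattening} (Proposition~4.4). Let $f\in\Hc_1^s([0,1]^D)$,
$|\alpha|<s$, and $h=\lceil s\rceil-|\alpha|$. There is a sequence $y$ of length
$2K^D-K+1$ whose entry with index $\beta_1+2\sum_{j\ge2}\beta_jK^{j-1}$ is
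$\partial^\alpha f(\beta/K)$ for all $\beta\in[K]^D$, and whose finite differences
satisfy $|\Delta^\ell y_i|\lesssim K^{-\min\{\ell,s-|\alpha|\}}$ for $0\le\ell\le h$.

\item[(F5)] \emph{Block decoding} (Lemma~B.2). Let $\lambda\in(0,1)$, $h,q\ge1$, and
$(2^{h+3}+2)^q\le N$. There is a network $\phi_{\rm dec}$ of width $O(N)$, depth
$O(L)$, and parameter magnitude $O(N)$, with constants depending on $h$, such that the
following holds. Let $\bar y$ be a sequence of at most $Lq$ integer multiples of
$\lambda$ with $|\Delta^\ell\bar y|\le2^{h+2}$ for $\ell<h$ and
$|\Delta^h\bar y|\le2^{h+2}\lambda$. Then some $u\in[-2^{h+2},2^{h+2}]^{h+1}$ satisfies
$\phi_{\rm dec}(k,u)=\bar y_k$ for all indices $k$.
\end{enumerate}

The \emph{gain} of a network is the largest product of absolute weights along a directed
path. A path may start at any node or with a bias, and the empty path has product one.
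The gain of a composition is at most the product of the gains.

\begin{lemma}[Rescaling]\label{lem:scale}
A fully connected ReLU network with width $O(N)$, depth $O(L)$, gain $N^{O(L)}$, and at
most $\sqrt N$ outputs lies in $\Ft(N,L,1)$.
\end{lemma}

\begin{proof}
Set $\alpha_u=1$ at the inputs and $\alpha_u=\max\{1,|b_u|,\max_v|w_{uv}|\alpha_v\}$
elsewhere. Replace $w_{uv}$ by $w_{uv}\alpha_v/\alpha_u$ and $b_u$ by $b_u/\alpha_u$.
All parameters now lie in $[-1,1]$, and by homogeneity the value of node $u$ is divided
by $\alpha_u$, which is at most the gain. To restore an output, make
$q=\lceil\sqrt N\rceil$ copies each of its positive and negative parts. A layer with two
$q\times q$ blocks of ones multiplies them by $q$. After $O(L)$ such layers the factor
exceeds $\alpha_u$, and output weights in $[-1,1]$ give the exact value.
\end{proof}

\begin{lemma}[Integer parts]\label{lem:floor}
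Let $1\le R,\,1/\delta\le(NL)^{O(1)}$. A network with width $O(\sqrt N)$, depth $O(L)$,
and gain $N^{O(L)}$ computes $\lfloor t\rfloor$ for all $t\in[0,R]$ with fractional part
at most $1-\delta$.
\end{lemma}

\begin{proof}
Let $q=\lceil\sqrt N\rceil$ and choose $k=O(1+\log_NL)$ with $q^k>R$. For
$l=k-1,\dots,0$, replace $t$ by
\[
  t-q^l\sum_{u=1}^{q-1}\clip_{[0,1]}\bigl(1+(t-uq^l)/\delta\bigr).
\]
Each step removes one base-$q$ digit. The fractional part remains at the end, and we
subtract it from the input. The gain is $(NL)^{O(k)}$, which is $N^{O(L)}$ because
$(1+\log_2L)^2\lesssim L$.
\end{proof}

Our gate is the soft threshold
\[
  \st(y,b)=\sigma(y-b)-\sigma(-y-b).
\]
For $b\ge0$ it satisfies $|\st(y,b)|\le|y|$. It equals $y$ if $b=0$ and vanishes if
$|y|\le b$.

\begin{lemma}[Controlled multiplication]\label{lem:mult}
Let $R\ge1$ be an integer, $Y\ge1$, and $\gamma\colon\{-R,\dots,R\}\to[-R,R]$. A network
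with width $O(\sqrt R)$ and depth $O(1)$ maps $(y,d)$ to $\gamma(d)y$ for $|y|\le Y$ and
integers $|d|\le R$. It maps $(0,d)$ to zero for every $d\in\R$. Its parameters are
$O(R)$, apart from weights of size at most $RY$ on edges that lead from nodes depending
only on $d$ to nodes depending on $y$.
\end{lemma}

\begin{proof}
Let $q=\lceil\sqrt{2R+1}\rceil$. Use (F1) to compute $d_0,d_1\in[q]$ with
$d+R=d_1q+d_0$, and extend $\gamma$ by zero. Then $y_u=\st(y,Y|d_1-u|)$ equals
$y\ind_{u=d_1}$, and
\[
  \sum_{u'\in[q]}\st\Bigl(\sum_{u\in[q]}\gamma(uq+u'-R)\,y_u,\ RY|d_0-u'|\Bigr)
  =\gamma(d)y.
\]
If $y=0$, all gates return zero for any $d$.
\end{proof}

\section{Proofs of the Propositions in Section~\ref{sec:ideas}}

\subsection{Proof of Proposition~\ref{prop:lin}}

The smooth functions that cover the activation generate countably many branches. For
every $\theta$, one of these branches satisfies $\Phi_\bi(\theta)=\phi_\theta(\bx_\bi)$
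for all $\bi$. Hence, for some branch, the common zero set $\Sigma\subset\R^{P+mn}$ of
the functions
\[
  R_\bi(\theta,z)=\Phi_\bi(\theta)-T_z(\bi)
\]
has a non-null projection onto the $z$-coordinates.

For $\omega\in\Sigma$, let $d(\omega)$ be the least dimension of a smooth embedded
submanifold that contains a neighborhood of $\omega$ in $\Sigma$. If $\Mc$ is such a
manifold of dimension $d(\omega)$, then every $dR_\bi$ vanishes on the tangent space of
$\Mc$ at $\omega$. Otherwise $\Mc\cap\{R_\bi=0\}$ would, near $\omega$, be a manifold of
smaller dimension with the same property.

For each $d$, the set $\Sigma_d=\{\omega:d(\omega)=d\}$ is covered by countably many
relatively open sets $O\subset\Sigma$, each contained in a $d$-dimensional manifold
$\Mc_O$. For some $d$ and $O$, the projection of $O\cap\Sigma_d$ is not null. By Sard's
theorem, the projection $\Mc_O\to\R^{mn}$ has surjective differential at some
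$\omega=(\theta,z)\in O\cap\Sigma_d$. The tangent space there contains a graph
$\{(H\zeta,\zeta):\zeta\in\R^{mn}\}$. Since $dR_\bi$ vanishes on this graph,
$H^\top\nabla\Phi_\bi(\theta)=\be_\bi$. \qed

\subsection{Proof of Proposition~\ref{prop:prod}}

A product of $k$ coordinates of $\by_\bi$ is a form of degree $k$ in the $P$ coordinates
of $\nabla\Phi_\bi(\theta)$. This gives the first bound.

Let $\delta_u(\bi)$ be the derivative of the output with respect to $s_u$, and let
$o_v(\bi)$ be the value of node $v$, both in the given branch at $\theta$ and $\bx_\bi$.
The chain rule gives
\[
  \frac{\partial\Phi_\bi}{\partial w_{uv}}=\delta_u(\bi)\,o_v(\bi),\qquad
  \frac{\partial\Phi_\bi}{\partial b_u}=\delta_u(\bi)\cdot1.
\]
The vector $\delta(\bi)$ has at most $U$ entries. So does the vector $o(\bi)$ formed by
the values of the non-output nodes and the constant one. Each coordinate of $\by_\bi$ is
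a bilinear form in $\delta(\bi)$ and $o(\bi)$ whose coefficients come from $H$ and do
not depend on $\bi$. A product of $k$ coordinates is therefore homogeneous of degree $k$
in each of the two vectors. Such polynomials form a space of dimension at most
$\binom{U+k-1}{k}^2$. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Suppose that the conclusion fails for $V$. Let $\Pi$ be the orthogonal projection onto
$V$, and put $\tilde\by_\bi=(I-\Pi)\by_\bi$. Then
\[
  \|\tilde\by_\bi-\be_\bi\|^2=\dist(\by_\bi-\be_\bi,V)^2+\|\Pi\be_\bi\|^2.
\]
For uniformly random $\bi$, the mean of $\be_\bi$ has squared norm $m/n$, and its
covariance is at most $I/n$. Thus $\mathbb E\|\Pi\be_\bi\|^2\le(m+\dim V)/n\le m/64$. By
Markov's inequality, $\|\Pi\be_\bi\|^2\le m/16$ for at least three quarters of all
$\bi$. At least half of all $\bi$ therefore satisfy
$\|\tilde\by_\bi-\be_\bi\|^2\le m/8$.

For each such $\bi$, at least $k$ of the $m$ rows of $\tilde\by_\bi-\be_\bi$ have norm
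at most $1/2$. In each of these rows $a$,
\begin{equation}\label{eq:row}
  \tilde y_\bi(a,i_a)\ge\tfrac12,\qquad
  \sum_{j\in[n]}\tilde y_\bi(a,j)^2\le2\,\tilde y_\bi(a,i_a)^2.
\end{equation}
By the pigeonhole principle, there are a set $A$ of $k$ rows and a set $X\subset[n]^m$
with $|X|\ge n^k2^{-m-1}$ such that \eqref{eq:row} holds for all $\bi\in X$ and
$a\in A$, and all elements of $X$ agree outside $A$. Define the square matrix
\[
  B_{\bi,\bj}=\prod_{a\in A}\frac{\tilde y_\bi(a,j_a)}{\tilde y_\bi(a,i_a)},
  \qquad\bi,\bj\in X.
\]
Up to a scaling of its rows, each column is a product of $k$ coordinates of $\tilde\by$.
Its rank is therefore at most $\Dc_k(\by)$. The diagonal entries equal one, and
\eqref{eq:row} bounds the squared norm of each row by $2^k$. The standard trace bound
for the rank (cf.\ Alon, 2009) gives
\[
  \Dc_k(\by)\ge\frac{(\operatorname{tr}B)^2}{\|B\|_F^2}\ge|X|\,2^{-k}
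  \ge n^k2^{-m-k-1}\ge(n/16)^k,
\]
a contradiction. \qed

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:sum} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
By Proposition~\ref{prop:lin}, Proposition~\ref{prop:prod} applies to $\by=\be$. The
coordinates of $\be$ are the functions $\ind_{i_a=j}$. They span the additive functions
on $[n]^m$, so $P\ge\Dc_1(\be)=m(n-1)+1$. Since
$\prod_a\ind_{i_a=j_a}=\ind_{\bi=\bj}$, we also have
\[
  n^m=\Dc_m(\be)\le\binom{U+m-1}{m}^2\le\Bigl(\frac{e(U+m)}{m}\Bigr)^{2m}.
\]
Taking $2m$-th roots proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Theorem~\ref{thm:sum} and \eqref{eq:UP} give
\[
  n\lesssim\min\Bigl\{\frac{N^2L}{m},\frac{N^2L^2}{m^2}\Bigr\}
  \asymp\frac{N^2L^2}{m(m+L)}.
\]
For the converse, we carry the $m$ inputs and a running sum through the network and
realize each table by (F1). If $m\le L$, we treat the tables one after another, with
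width parameter $N$ and depth parameter $\lfloor L/m\rfloor$. This allows
$n=N^2\lfloor L/m\rfloor$. If $m>L$, we use $L$ rounds of at most $\lceil m/L\rceil$
parallel tables, with width parameter $\lceil NL/m\rceil$ and depth parameter one. This
allows $n=\lceil NL/m\rceil^2$. In both cases the width and the parameters are $O(N)$
and the depth is $O(L)$, so Lemma~\ref{lem:scale} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Let $n=36N^2$ and consider $mL$ tables $z_{a,l}\in[0,1]^n$. Encode
$(i_1,\dots,i_L)\in[n]^L$ as $x=\sum_li_l(2n)^{-l}<1/2$. Then $2nx=i_1+x'$, where
$x'\in[0,1/2)$ encodes the remaining digits. On such inputs, $x'$ and any table entry
indexed by $i_1$ agree with CPwL functions of $x$ that have $2n$ knots at spacing
$1/(4n)$. Applying (F1) $L$ times and then Lemma~\ref{lem:scale} gives
$\phi_a\in\Ft_{1,1}(N,L,1)$ with $\phi_a(x)=\sum_lz_{a,l}(i_l)$.

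On the encoded inputs, $\sum_a\phi_a(x_a)$ is a sum of $mL$ tables. By
Theorem~\ref{thm:sum}, for almost every choice of the tables, each network computing it
has $U\ge mL(6N/e-1)\ge mNL$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eps}}

Put $M=mn$ and $k=\lceil m/2\rceil$. We may assume that
$n\ge C_0N^2L^2/(m(m+L))$ for a large constant $C_0$, since otherwise the second term
gives the claim. Then $n\ge128$, and \eqref{eq:UP} shows that the bound in
Proposition~\ref{prop:prod} is at most
\[
  \min\bigl\{2eP/k,\ (2eU/k)^2\bigr\}^k<(n/16)^k.
\]
Proposition~\ref{prop:stable} thus applies to every family
$H^\top\nabla\Phi_\bi(\theta)$.

Each parameter vector $\theta_0$ defines an activation pattern, which records the hidden
nodes with $s_u>0$ at each input $\bi$. The associated branch uses the identity at these
nodes and zero at the others. Its outputs $\Phi_\bi$ are polynomials of degree at most
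$L+1$ on all of $\R^P$. We consider only these branches.

We use the fact that $Q$ polynomials of degree at most $\Delta$ in $d$ variables have at
most $(8e\Delta Q)^d$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Applying
it layer by layer, as in Bartlett et al.\ (1998), bounds the number of activation
patterns on a set $S$ of inputs by
\begin{equation}\label{eq:patterns}
  (8eLN|S|)^{PL}.
\end{equation}

\medskip\noindent\textit{Step 1: A small test set}

\medskip\noindent
Consider the sets
\begin{equation}\label{eq:sets}
  \bigl\{\bi\in[n]^m:
  |\langle\nabla\Phi_\bi(\theta),\eta\rangle-\langle\be_\bi,\zeta\rangle|\ge1\bigr\}
\end{equation}
for all branches, $\theta,\eta\in\R^P$, and $\zeta\in\R^M$. For a fixed branch, such a
set is determined by the signs of $2n^m$ polynomials of degree at most $L+1$ in $2P+M$
variables. Together with \eqref{eq:patterns}, this shows that there are at most
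$\exp(\Lambda^{O(1)})$ such sets. Random sampling and a union bound give a set
$S\subset[n]^m$ with $|S|\le\Lambda^{O(1)}$ that meets each of them of density at least
$1/(4M)$.

\medskip\noindent\textit{Step 2: Independent residual directions}

\medskip\noindent
Let $t=\lceil M/128\rceil$. Fix a branch, $\theta$, and $H\in\R^{P\times M}$, and write
$d_\bi=H^\top\nabla\Phi_\bi(\theta)-\be_\bi$. We claim that there are
$\bi_1,\dots,\bi_t\in S$ such that $d_{\bi_1},\dots,d_{\bi_t}$ span a parallelepiped of
$t$-dimensional volume at least $(4\sqrt M)^{-t}$.

Choose the points successively, and let $V$ be the span of the vectors chosen so far.
Then $\dim V\le M/128$, so a quarter of all $\bi$ satisfy $\dist(d_\bi,V)\ge1/4$. Some
member $\zeta_0$ of an orthonormal basis of $V^\perp$ therefore satisfies
$|\langle d_\bi,\zeta_0\rangle|\ge1/(4\sqrt M)$ on a set of density at least $1/(4M)$.
This set has the form \eqref{eq:sets}, with $\zeta=4\sqrt M\zeta_0$ and $\eta=H\zeta$.
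Hence some $\bi\in S$ has $\dist(d_\bi,V)\ge1/(4\sqrt M)$, which proves the claim.

\medskip\noindent\textit{Step 3: Volume of the tables fitted by one branch}

\medskip\noindent
Fix a branch and put $R_\bi(\theta,z)=\Phi_\bi(\theta)-T_z(\bi)$. For $\rho>0$, let
$Z_\rho$ be the compact set of all $z\in[0,1]^M$ for which some $\theta$ with
$\|\theta\|\le\rho$ satisfies $\max_{\bi\in S}|R_\bi|\le\epsilon$. Define
\[
  F(\theta,z)=\sum_{\bi\in S}R_\bi(\theta,z)^2
  +\frac{\epsilon^2}{(\rho+1)^2}\|\theta-\xi\|^2.
\]
The vector $\xi$ shifts $\nabla_\theta F$ by a constant. By Sard's theorem, we can choose
$\|\xi\|\le1$ so that zero is a regular value of $\nabla_\theta F\colon\R^{P+M}\to\R^P$.
Then $\Mc=\{\nabla_\theta F=0\}$ is a manifold of dimension $M$.

Let $\epsilon'=\epsilon\sqrt{|S|+1}$, and let $\Mc'$ be the part of $\Mc$ where
$z\in[0,1]^M$ and $\max_{\bi\in S}|R_\bi|\le\epsilon'$. For $z\in Z_\rho$, the function
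$F(\cdot,z)$ attains its minimum, and the minimum is at most $\epsilon'^2$. The
projection of $\Mc'$ therefore covers $Z_\rho$, and
\[
  \vol Z_\rho\le\int_{\Mc'}|dz|,\qquad dz=dz_1\wedge\dots\wedge dz_M.
\]
Wherever $dz\ne0$, the tangent space of $\Mc$ is a graph $\{(H\zeta,\zeta)\}$, on which
$dR_\bi$ equals $\langle d_\bi,\zeta\rangle$. Step~2 and the Cauchy--Binet formula give
the pointwise bound
\[
  |dz|\le(4\sqrt M)^t\sum_{\bi_1,\dots,\bi_t\in S}\ \sum_{|I|=M-t}
  \bigl|dR_{\bi_1}\wedge\dots\wedge dR_{\bi_t}\wedge dz_I\bigr|,
\]
where $I$ runs over sets of coordinates. There are at most $(|S|M)^t$ terms.

Each map $(R_{\bi_1},\dots,R_{\bi_t},z_I)$ sends $\Mc'$ into a box of volume
$(2\epsilon')^t$. A regular preimage of a point is a nondegenerate solution of a square
polynomial system. This system has $P$ equations of degree at most $2L+1$, $t$ equations
of degree at most $L+1$, and $M-t$ linear equations. By B\'ezout's inequality it has at
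most $(2L+1)^P(L+1)^t$ nondegenerate solutions. The area formula now gives
\[
  \vol Z_\rho\le(2L+1)^P\bigl(8M^{3/2}|S|(L+1)\epsilon'\bigr)^t
  \le(2L+1)^P(\Lambda^{C_1}\epsilon)^t
\]
for a constant $C_1$, uniformly in $\rho$.

\medskip\noindent\textit{Step 4: Summing over activation patterns}

\medskip\noindent
Choose one branch for each activation pattern on $S$. By assumption, the corresponding
increasing unions $\bigcup_\rho Z_\rho$ cover $[0,1]^M$. With \eqref{eq:patterns}, we
obtain $1\le\Lambda^{O(PL)}(\Lambda^{C_1}\epsilon)^t$. For
$\epsilon\le\Lambda^{-2C_1}$, this yields
\[
  mn\log(1/\epsilon)\lesssim PL\log\Lambda\lesssim N^2L^2\log\Lambda.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:table}}

Let $p=mN$ and $G=\lceil L/m\rceil$, and pad the table with zeros to length $GNp$. Write
each address as $(gN+j)p+\tau$ with $g\in[G]$, $j\in[N]$, and $\tau\in[p]$. We call $g$
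its \emph{page}. Each page has a matrix polynomial $W$ as in \eqref{eq:W}. Lagrange's
formula bounds the entries of $W(\ell)$, $\ell\in[2m]$, by $N^{O(m)}$.

Addresses may coincide, so we need interpolation formulas that allow repeated nodes. Put
$\iota(0)=0$ and $\iota(d)=1/d$ otherwise. For a list of integers $b_1,\dots,b_k$ and a
member $b$ of the list, set
\begin{equation}\label{eq:lagrange}
  \psi_b(t)=\prod_{l=1}^k\bigl(1+\iota(b-b_l)(t-b)\bigr),\qquad
  \pi_l=\psi_{b_l}\prod_{l'<l}\ind_{b_{l'}\ne b_l}.
\end{equation}
The polynomial $\psi_b$ has degree less than $k$, equals one at $b$, and vanishes at all
members different from $b$. Hence $\sum_lf(b_l)\pi_l$ interpolates any function $f$ on
the list.

A \emph{multiplier} is a network from Lemma~\ref{lem:mult} with $R=2p$ and with
$\gamma(d)$ equal to $d$, $\iota(d)$, $\ind_{d=0}$, or $\ind_{d\ne0}$. We call its first
input the data and its second input the control. Whenever we rely on a multiplier, its
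data input is bounded by $N^{O(m)}$, and we choose $Y$ of this size. A round of $O(m^4)$
parallel multipliers has depth $O(1)$ and width
\[
  O(m^4\sqrt{mN})=O(N).
\]

\medskip\noindent\textit{Step 1: Addresses and roundings}

\medskip\noindent
Call an index $a$ \emph{valid} if $x_a\in[n]$. By Lemma~\ref{lem:floor} and clipping, we
compute real numbers $g_a$, $j_a\in[0,N-1]$, and $\tau_a\in[0,p-1]$ that are the
components of the address $x_a$ whenever $a$ is valid.

Choose disjoint open intervals $I_\nu\subset(0,1)$, $\nu\in[4m+1]$, of length
$1/(4m+1)$, and let $I'_\nu$ be their middle thirds. Let $S_\nu$ be the CPwL function
that fixes the integers, is affine on each component of $\Z+I'_\nu$, and is constant
between these components. Let $\chi_\nu$ be the CPwL function that equals one on
$\Z+I'_\nu$, vanishes outside $\Z+I_\nu$, and is affine in between. Compute
\[
  j_a^\nu=S_\nu(j_a),\quad \tau_a^\nu=S_\nu(\tau_a),\quad c_a^\nu=c(\tau_a^\nu),\quad
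  \kappa_\nu=\sigma\Bigl(1-\sum_a\bigl(\chi_\nu(j_a)+\chi_\nu(\tau_a)\bigr)\Bigr),
\]
where $c$ is interpolated linearly between integers. By (F1), each univariate function
here takes width $O(\sqrt p)$ and depth $O(1)$ on $[0,p]$.

Call $\nu$ \emph{clean} if $\kappa_\nu>0$. Each of the $2m$ numbers $j_a,\tau_a$ lies in
at most one set $\Z+I_\nu$, so at least $2m+1$ indices have $\kappa_\nu=1$. For clean
$\nu$, the numbers $j_a^\nu,\tau_a^\nu,c_a^\nu$ are integers. They change by at most one
between any two clean indices, and they equal $j_a,\tau_a,c(\tau_a)$ if $a$ is valid.
The weights
\[
  \lambda_\nu=\min\Bigl\{1,\sum_{\nu'\le\nu}\kappa_{\nu'}\Bigr\}
             -\min\Bigl\{1,\sum_{\nu'<\nu}\kappa_{\nu'}\Bigr\}
\]
are nonnegative, sum to one, and vanish unless $\nu$ is clean.

\medskip\noindent\textit{Step 2: Short descriptions of the queries}

\medskip\noindent
For clean $\nu$, let $\pi_a^\nu$ be the polynomials \eqref{eq:lagrange} for the list
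$(\tau_a^\nu)_a$, and set
\[
  v^\nu(t)=\sum_a\pi_a^\nu(t)\,e_{c_a^\nu}\in\R^N,\qquad
  v=\sum_{\nu\text{ clean}}\lambda_\nu v^\nu.
\]
Then $\deg v<m$ and $v(\tau_a)=e_{c(\tau_a)}$ for every valid $a$. Thus $y=Wv$ satisfies
\eqref{eq:y} for each page and every valid $a$.

Let $B^\nu$ be the list of the $3m$ integers $c_a^\nu-1,c_a^\nu,c_a^\nu+1$. For
$\ell\in[2m]$, let $F_\ell^\nu$ be the interpolant of $b\mapsto v_b^\nu(\ell)$ on
$B^\nu$ given by \eqref{eq:lagrange}, where $v^\nu_{-1}=v^\nu_N=0$. Fix a number
$\Gamma=N^{O(m)}$ that bounds $|F_\ell^\nu(b)|$ and $|y_j(\ell)|$ for all $b,j\in[N]$,
all pages, and all inputs. Put
\[
  Q^\nu(t)=\Gamma\prod_{b\in B^\nu}(t-b)^2,\qquad
  \tilde Q^\nu(t)=\Gamma\prod_a(t-j_a^\nu)^2.
\]
Let $F_\ell$, $Q$, and $\tilde Q$ be the averages of these polynomials with weights
$\lambda_\nu$.

The network computes the $O(m^2)$ coefficients of the averages as follows. For each
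$\nu$, it starts from the data value $\lambda_\nu$ and forms all
$\lambda_\nu\pi_a^\nu(\ell)$, one factor at a time. Next it forms
\[
  \lambda_\nu v_b^\nu(\ell)=\sum_a\ind_{c_a^\nu=b}\,\lambda_\nu\pi_a^\nu(\ell),
  \qquad b\in B^\nu.
\]
Finally, it expands $\lambda_\nu F_\ell^\nu$, $\lambda_\nu Q^\nu$, and
$\lambda_\nu\tilde Q^\nu$ coefficientwise, again one factor at a time, and sums over
$\nu$. This takes $O(m)$ rounds of $O(m^3)$ multipliers for each $\nu$. If $\nu$ is not
clean, the controls may be non-integers. In that case $\lambda_\nu=0$, so all data
values vanish by Lemma~\ref{lem:mult}.

\medskip\noindent\textit{Step 3: Reading a page}

\medskip\noindent
We claim that
\begin{equation}\label{eq:scatter}
  v_b(\ell)=\st\bigl(F_\ell(b),Q(b)\bigr),\qquad b\in[N].
\end{equation}
Suppose first that $b=c_a^\nu$ for some $a$ and some clean $\nu$. Then $b\in B^{\nu'}$
for every clean $\nu'$, so $Q(b)=0$ and $F_\ell(b)=v_b(\ell)$. Otherwise $v_b^\nu=0$ for
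all clean $\nu$, and $|F_\ell^\nu(b)|\le Q^\nu(b)$. Indeed, both sides vanish if
$b\in B^\nu$, and the right side is at least $\Gamma$ if not. Averaging gives
$|F_\ell(b)|\le Q(b)$, which proves \eqref{eq:scatter}.

The arguments in \eqref{eq:scatter} are fixed linear functions of the computed
coefficients. One layer of $2N$ units therefore produces $v(\ell)$. A second such layer,
which has $W(\ell)$ among its weights, produces
\[
  \tilde y_j(\ell)=\st\bigl((W(\ell)v(\ell))_j,\ \tilde Q(j)\bigr),\qquad j\in[N].
\]
If $a$ is valid, then $\tilde Q(j_a)=0$ and $\tilde y_{j_a}(\ell)=y_{j_a}(\ell)$. If $j$
differs from all $j_a^\nu$ with clean $\nu$, then $\tilde Q(j)\ge\Gamma$ and
$\tilde y_j(\ell)=0$. We retain only the moments
\[
  \mu_{\ell,k}=\sum_{j\in[N]}j^k\,\tilde y_j(\ell),\qquad0\le k\le3m.
\]
Treating $\ell\in[2m]$ in turn takes width $O(N)$ and depth $O(m)$.

\medskip\noindent\textit{Step 4: Decoding}

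\medskip\noindent
Let $a$ be valid and $\nu$ clean. The list of the $3m$ integers
$j_{a'}^\nu-1,j_{a'}^\nu,j_{a'}^\nu+1$ contains $j_a$ and the support of every
$\tilde y(\ell)$. With $\psi_{j_a}$ formed from this list,
\[
  \sum_j\psi_{j_a}(j)\,\tilde y_j(\ell)=y_{j_a}(\ell).
\]
Multiplying $\tilde y(\ell)$ by one factor of $\psi_{j_a}$ transforms its moments by
\[
  \mu_{\ell,k}\mapsto\mu_{\ell,k}+\iota(j_a-b)\,(\mu_{\ell,k+1}-j_a\mu_{\ell,k}).
\]
After $3m$ such updates, the zeroth moment is $y_{j_a}(\ell)$. Since $\deg y<2m$, another
$O(m)$ rounds give
\[
  y_{j_a}(\tau_a)=\sum_{\ell\in[2m]}y_{j_a}(\ell)
  \prod_{\ell'\ne\ell}\frac{\tau_a-\ell'}{\ell-\ell'}.
\]
By \eqref{eq:y}, this is the entry $(j_a,\tau_a)$ of the page.

The network runs this computation for all pairs $(a,\nu)$, using $O(m^4)$ multipliers
per round. For valid $a$, at least $2m+1$ of the $4m+1$ results are correct. Their
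median, computed by (F2), is therefore correct. On page $g$, we multiply the median by
$\ind_{g_a=g}$, using the control $\clip_{[-1,1]}(g_a-g)$, and add the result to a
running sum for output $a$.

\medskip\noindent\textit{Step 5: Size and parameter magnitude}

\medskip\noindent
We perform Steps~1 and~2 once, and Steps~3 and~4 for one page after another. Only
$O(m^2)$ values are carried along. The width is $O(N)$, and the depth is
$O(L+Gm)=O(L)$ because $m\le L$.

It remains to bound the gain. Step~1 has gain $N^{O(L)}$. The later parameters are
$N^{O(1)}$, except for the biases $g\le L$ and three kinds of weights of size
$N^{O(m)}$. These are the control-to-data weights of the multipliers, the factor
$\Gamma$, and the weights in Step~3. Data never feed into a control, and the moments
feed only into the decoder of their own page. A path with nonzero weights therefore
meets only $O(1)$ exceptional parameters. The gain is $N^{O(L+m)}=N^{O(L)}$, and
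Lemma~\ref{lem:scale} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:holder}}

For the upper bound we follow the construction of Nagler (2026), with narrower modules
and shared tables. Set
\[
  \zeta=2^{\lceil s\rceil+3}+2,\qquad N_0=\max\{\zeta,\lceil\sqrt N\rceil\},\qquad
  q=\lfloor\log_\zeta N_0\rfloor\asymp\log N.
\]
Choose an integer $K\ge2D+1$ with $K^D\asymp N^2L^2q/r$, and put
$\delta=K^{-\max\{2,\lceil s\rceil\}}$.

\medskip\noindent\textit{Step 1: The table}

\medskip\noindent
For each distinct $f_a$ and each $|\alpha|<s$, take the sequence from (F4), and let
$h=\lceil s\rceil-|\alpha|$ and $\lambda=K^{-(s-|\alpha|)}$. After division by a
constant, its differences of order below $h$ are at most one in absolute value, and those
of order $h$ are at most $\lambda$. Round the entries down to multiples of $\lambda$.
This changes an $\ell$th difference by at most $2^\ell\lambda$.

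Cut the sequence into blocks of length at most $Lq$. By (F5) with width parameter $N_0$,
each block is described by $h+1$ bounded numbers. Over all functions, multi-indices, and
blocks, there are $O(r+rK^D/(Lq))=O(N^2L)$ such numbers. We scale them into $[-1,1]$ and
list them consecutively in one table.

\medskip\noindent\textit{Step 2: One input}

\medskip\noindent
Call $\bx\in[0,1]^D$ \emph{regular} if none of its coordinates lies in an interval
$(k/K-\delta,k/K)$ with $1\le k<K$. For regular $\bx$, Lemma~\ref{lem:floor} computes
the cell index $\beta_j=\lfloor\min\{Kx_j,K-1\}\rfloor$. A second application divides
the flattened index by $Lq$ with remainder. This gives the position within the block and
$O(1)$ table addresses.

From the entries at these addresses, the decoders return each
$\partial^\alpha f_a(\beta/K)/\alpha!$ within $O(K^{-(s-|\alpha|)})$. We clip these
values to $[-1,1]$ and split them into positive and negative parts. By (F3) in $D+1$
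variables, the Taylor polynomial in $\bx-\beta/K\in[0,1/K]^D$ can be evaluated within
$K^{-s}$ using width $O(N_0)$ and depth $O(L)$. The coefficient errors and the Taylor
remainder contribute $O(K^{-s})$. The result is thus within $O(K^{-s})$ of $f_a(\bx)$.

For arbitrary $\bx$, we run this computation at the points
$\clip_{[0,1]^D}(\bx+i\delta(1,\dots,1))$, $|i|\le D$, and take the median. Since
$(2D+1)\delta\le1/K$, each coordinate makes at most one of these points irregular. At
least $D+1$ points are therefore regular. The values of $f_a$ there differ from
$f_a(\bx)$ by $O(\delta^{\min\{s,1\}})=O(K^{-s})$. Hence the median is within
$O(K^{-s})$ of $f_a(\bx)$, whatever the table returns for the irregular points.

\medskip\noindent\textit{Step 3: All inputs}

\medskip\noindent
Apart from its $O(1)$ lookups, Step~2 has width $O(N_0)$, depth $O(L)$, and gain
$N^{O(L)}$. Its $m$ copies have total width $O(mN_0)=O(N)$. We serve their lookups by
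$O(1)$ parallel networks from Theorem~\ref{thm:table}, with $N$ enlarged by a constant
factor. Addresses from regular points are valid and are answered correctly, regardless of
the other addresses. Lemma~\ref{lem:scale} gives a network in $\Ft_{mD,m}(N,L,1)$ with
error $O(K^{-s})$, which is the upper bound.

\medskip\noindent\textit{Step 4: Lower bound}

\medskip\noindent
Let $\epsilon=(tN^2L^2\log N/r)^{-s/D}$ with a large constant $t$. The H\"older ball has
a $5\epsilon$-separated subset of logarithmic size $\gtrsim\epsilon^{-D/s}$ (Kolmogorov
and Tikhomirov, 1959). Choosing $f_1,\dots,f_r$ freely from it, and $f_a=f_r$ for $a>r$,
gives a $5\epsilon$-separated subset of $\Hc_{m,r}$ of logarithmic size
$\gtrsim tN^2L^2\log N$.

The class $\F_{mD,m}(AN,AL,1)$ has $O(N^2L)$ parameters in $[-1,1]$ and depends on them
with Lipschitz constant $N^{O(L)}$. It therefore satisfies \eqref{eq:entropy}, and its
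$\epsilon$-entropy is $\lesssim N^2L^2\log N\cdot\log t$. If the class approximated all
of $\Hc_{m,r}$ within $\epsilon$, the separated maps would lie within $2\epsilon$ of
distinct elements of an $\epsilon$-cover. This is impossible for large $t$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item N. Alon (2009). Perturbed identity matrices have high rank: proof and applications.
\emph{Combinatorics, Probability and Computing} 18.
\item P. Bartlett, V. Maiorov, and R. Meir (1998). Almost linear VC-dimension bounds for
piecewise polynomial networks. \emph{Neural Computation} 10.
\item P. Cheridito, A. Jentzen, and F. Rossmannek (2022). Efficient approximation of
high-dimensional functions with neural networks. \emph{IEEE Transactions on Neural
Networks and Learning Systems} 33.
\item I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova (2022). Nonlinear
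approximation and (deep) ReLU networks. \emph{Constructive Approximation} 55.
\item R. Freij-Hollanti, O. Gnilke, C. Hollanti, and D. Karpuk (2017). Private
information retrieval from coded databases with colluding servers. \emph{SIAM Journal on
Applied Algebra and Geometry} 1.
\item P. Goldberg and M. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of
concept classes parameterized by real numbers. \emph{Machine Learning} 18.
\item J. He (2023). On the optimal expressive power of ReLU DNNs and its application in
approximation with Kolmogorov superposition theorem. arXiv:2308.05509.
\item Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai (2004). Batch codes and their
applications. \emph{STOC}.
\item A. N. Kolmogorov and V. M. Tikhomirov (1959). $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}
14(2).
\item J. Lu, Z. Shen, H. Yang, and S. Zhang (2021). Deep network approximation for smooth
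functions. \emph{SIAM Journal on Mathematical Analysis} 53.
\item T. Nagler (2026). Optimal approximation of smooth functions by ReLU neural
networks. arXiv:2610.22693.
\item W. Ou and H. B\"olcskei (2024). Covering numbers for deep ReLU networks with
applications to function approximation and nonparametric regression. arXiv:2410.06378.
\item R. Raz (2010). Elusive functions and lower bounds for arithmetic circuits.
\emph{Theory of Computing} 6.
\item N. Schoots, M. J. Villani, and N. uit de Bos (2025). Relating piecewise linear
Kolmogorov Arnold networks to ReLU networks. arXiv:2503.01702.
\item Z. Shen, H. Yang, and S. Zhang (2022). Optimal approximation rate of ReLU networks
in terms of width and depth. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 157.
\item V. Shoup and R. Smolensky (1997). Lower bounds for polynomial evaluation and
interpolation problems. \emph{Computational Complexity} 6.
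\item E. Sontag (1992). Feedforward nets for interpolation and classification.
\emph{Journal of Computer and System Sciences} 45.
\item D. Uhlig (1974). On the synthesis of self-correcting schemes from functional
elements with a small number of reliable elements. \emph{Mathematical Notes} 15.
\item H. Warren (1968). Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society} 133.
\item X. Yang and Y. Yang (2026). Memorization capacity of deep ReLU neural networks
characterized by width and depth. arXiv:2603.09589.
\item D. Yarotsky (2018). Optimal approximation of continuous functions by very deep ReLU
networks. \emph{COLT}.
\item Y. Yomdin (1983). The geometry of critical and near-critical values of
differentiable mappings. \emph{Mathematische Annalen} 264.
\item Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr
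(2019). Lagrange coded computing: optimal design for resiliency, security, and privacy.
\emph{AISTATS}.
\item C. Yun, S. Sra, and A. Jadbabaie (2019). Small ReLU networks are powerful
memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}.
\end{list}

\end{document}
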